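# Simultaneous Cheeger Inequalities for the Unfolded Laplacian: A Sixteenth-Root Law for Dynamic Network Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic networks are often clustered through one embedding computed from all snapshots, and the result is most useful when the same clusters are well separated at every time. We ask whether a small $k$-th singular value $\sigma_k$ of the unfolded normalized Laplacian guarantees such clusters. We prove that there are $k$ disjoint sets whose conductance in every snapshot is $O(k^{7/2}\sqrt{\sigma_k}+\delta)$, where $\delta$ measures the drift of the degrees. The bound does not depend on the number of snapshots, and the drift term cannot be removed. Our main result determines the optimal power of $k$ when degrees are constant in time and $\Omega(k)$ sets are required. For a single graph the loss is $\sqrt{\log k}$. For the unfolded Laplacian, when $\sigma_k\le k^{-3/8}$, it is $k^{1/16}$ up to logarithmic factors, with matching upper and lower bounds. Exactly $k$ sets cost at least $k^{1/12}$.

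## 1 Introduction

Unfolding represents a dynamic network by placing its snapshot matrices side by side and factorizing them jointly. Gallagher, Jones and Rubin-Delanchy [1] showed that this gives stable embeddings for adjacency matrices. Ezoe, Matsumoto and Hisano [2] carried the construction over to normalized Laplacians.

One attraction of the Laplacian is its connection with cuts. A dynamic Cheeger bound in [2] shows that if the $k$-th smallest singular value $\sigma_k$ of the unfolded Laplacian is small, then every snapshot contains $k$ disjoint sets of low conductance. The accompanying discussion reads this as evidence of a partition shared by all snapshots.

The bound does not establish that reading, because its sets may change with time. Common sets can be obtained from the averaged graph, but this requires constant degrees and loses a power of the number of snapshots.

In this paper, we ask whether the unfolded spectrum certifies common clusters, and at what price. It does, at no cost in the number of snapshots. The price is paid instead in the number of clusters. In a single graph that price is $\sqrt{\log k}$ [5], and we show that here it is a power of $k$.

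Our contributions are as follows.

- We prove a simultaneous $k$-way Cheeger inequality that is independent of the number of snapshots, with an optimal additive term for degree drift.
- For constant degrees and $\Omega(k)$ sets, we prove that the optimal exponent of $k$ is $1/16$.
- We show that exactly $k$ sets require an exponent of at least $1/12$. No such separation exists for a single graph.
- We show that all the lower bounds hold for unweighted simple graphs.

## 2 Problem Setup and Conductance Requirements

### 2.1 Dynamic Network Setup

A dynamic network consists of symmetric nonnegative matrices $A^{(1)},\dots,A^{(T)}$ on the node set $[n]$. Loops are allowed, and all degrees $d^{(t)}_i=\sum_jA^{(t)}_{ij}$ are positive. With $D^{(t)}=\operatorname{diag}(d^{(t)})$, put

$$
L^{(t)}=I-(D^{(t)})^{-1/2}A^{(t)}(D^{(t)})^{-1/2},\qquad \mathcal L=[L^{(1)}\mid\cdots\mid L^{(T)}].
$$

This is the ULSE-n1 operator of [2]. Its singular values, all counted, are $\sigma_1\le\dots\le\sigma_n$.

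The letters $c,C$ denote positive absolute constants. The notation $\tilde O(\cdot)$ hides a factor $C\log^C(2k)$, and never a dependence on $n$ or $T$. The variable $r$ always ranges over the scales $2^j$, $j\in\mathbb Z$.

### 2.2 Simultaneous Conductance and Degree Drift

For a nonempty set $S$, let

$$
\operatorname{cut}_t(S)=\sum_{i\in S,\,j\notin S}A^{(t)}_{ij},\qquad \operatorname{vol}_t(S)=\sum_{i\in S}d_i^{(t)},\qquad \phi_t(S)=\frac{\operatorname{cut}_t(S)}{\operatorname{vol}_t(S)}.
$$

The *simultaneous $q$-way conductance* is

$$
\Phi_q=\min_{S_1,\dots,S_q}\ \max_{t\le T}\ \max_{a\le q}\ \phi_t(S_a),
$$

where the minimum is over disjoint nonempty sets.

Rescaling a snapshot changes neither $\mathcal L$ nor $\Phi_q$. The *degree drift* $\delta$ is the least number such that, after rescaling the snapshots, some positive vector $d$ satisfies $e^{-\delta}d\le d^{(t)}\le e^{\delta}d$ for all $t$. We assume that this rescaling has been made. Thus $\delta=0$ means that all snapshots share their degrees, which is the condition used in [2] for longitudinal stability.

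### 2.3 The Snapshot-Wise Cheeger Bound

Proposition 1 of [2] states that

$$
\max_t\ \min_{S_1,\dots,S_k}\ \max_a\ \phi_t(S_a)\le\operatorname{poly}(k)\sqrt{\sigma_k}.
$$

By Li's theorem [5], the factor $\operatorname{poly}(k)$ here can be replaced by $C\sqrt{\log(k+1)}$. Our quantity $\Phi_k$ exchanges the first two operations.

When $\delta=0$, the averaged graph has $k$-th eigenvalue at most $\sigma_k/\sqrt T$, by Cauchy–Schwarz. Applying [5] to it gives

$$
\Phi_k\le CT^{3/4}\sqrt{\sigma_k\log(k+1)}.
$$

We aim for bounds without $T$.

## 3 Rounding the Unfolded Embedding

### 3.1 Embedding Quantities and Notation

Let $U\in\mathbb R^{n\times k}$ contain the left singular vectors for $\sigma_1,\dots,\sigma_k$. Node $i$ has *leverage* $\mu_i=|U_i|^2$ and, if $U_i\ne0$, *direction* $\hat U_i=U_i/|U_i|$. Put $\gamma_t=\|L^{(t)}U\|_F$. Fix any $\sigma>\sigma_k$, to be sent to $\sigma_k$ at the end. For every unit vector $u$,

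$$
\sum_i\mu_i=k,\qquad \sum_i\mu_i\langle\hat U_i,u\rangle^2=1,\qquad \sum_t\gamma_t^2\le k\sigma^2. \tag{1}
$$

In snapshot $t$, write $\int\varphi=\sum_id_i^{(t)}\varphi(i)$ and

$$
\Delta_t=I-(D^{(t)})^{-1}A^{(t)},\qquad F_t=(D^{(t)})^{-1/2}U,\qquad R_t=\Delta_tF_t.
$$

We view $F_t$ and $R_t$ as maps from nodes to $\mathbb R^k$. They satisfy $\int F_tF_t^\top=I$ and $\int|R_t|^2=\gamma_t^2$. When $\delta=0$ we write $F$ for $F_t$.

### 3.2 Flux and Convexity Defect

The *flux* of a function $f$ through a level $s$ is

$$
J_t(f,s)=\sum_{f(i)>s\ge f(j)}A^{(t)}_{ij}\,(f(i)-f(j))=\int_{f>s}\Delta_tf\ \ge0.
$$

The identity holds because edges inside $\{f>s\}$ cancel. Flux can be bounded at every level, whereas Dirichlet energy controls only an average over levels. This is what allows one threshold to serve all snapshots.

For a convex $\psi:\mathbb R^k\to\mathbb R$, choose subgradients $\xi_i$ at $F_t(i)$ and define the *defect*

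$$
\begin{aligned}
\kappa_t^\psi(i)&=\langle\xi_i,R_t(i)\rangle-\Delta_t\psi(F_t)(i)\\
&=\sum_j\frac{A^{(t)}_{ij}}{d_i^{(t)}}\Big[\psi(F_t(j))-\psi(F_t(i))-\langle\xi_i,F_t(j)-F_t(i)\rangle\Big]\ \ge0.
\end{aligned}
$$

We write $\kappa^0_t$ when $\psi$ is the Euclidean norm.

### 3.3 Cells and Atoms

Assume $\delta=0$. A *rounding family* is a finite list of linear forms $\ell_b$ on $\mathbb R^k$, together with one function $\omega|x|$, where $\omega\ge0$. Let $\psi(x)$ be the sum of the two largest values in the list. This function is convex. For a factor $K\ge1$, put

$$
f_b=K(2\ell_b-\psi)(F).
$$

The *cell* $\{f_b>0\}$ consists of the nodes where $\ell_b$ is the strict maximum. There $f_b$ is $K$ times its lead over the runner-up. In particular, cells are disjoint.

Let $g_t(i)$ be the largest absolute value taken by a member of the list at $R_t(i)$. Call the family *admissible* if

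$$
K=\tilde O(1),\qquad \int\psi(F)^2=\tilde O(k),\qquad \sum_t\int g_t^2=\tilde O(k\sigma^2).
$$

Fix a measure $\nu\ge d$ on the nodes. For each cell $b$ and scale $r$, Lemma 1(a) below selects a threshold $s(b,r)\in[r,2r]$ from $f_b$ and $\nu$ alone. The *atoms* are the sets

$$
S(b,r)=\{s(b,r)<f_b\le s(b,2r)\}.
$$

An atom has *mass* $m(b,r)=r^2\operatorname{vol}S(b,r)$ and *cost* $y_t(b,r)=r^2\operatorname{cut}_tS(b,r)$. Our clusters will be unions of atoms of a common scale. We also write

$$
w_b=\int(f_b)_+^2,\qquad w_b^\nu=\sum_i\nu_i\,f_b(i)_+^2.
$$

## 4 Theoretical Guarantees

### 4.1 A Bound Independent of the Number of Snapshots

**Theorem 1 (Simultaneous Cheeger inequality).** *For every dynamic network and every $k\le n$,*

$$
\Phi_k\le C\big(k^{7/2}\sqrt{\sigma_k}+\delta\big).
$$

The drift term is necessary, however small $\sigma_k$ may be.

**Proposition 1 (Necessity of the drift term).** *For every rational $\delta_0\in(0,1/2]$ there are networks with $T=2$, $\delta\le\delta_0$, $\Phi_2\ge\delta_0/2$, and $\sigma_2$ arbitrarily small.*

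Hence, without a condition on the degrees, small singular values do not certify a shared partition.

### 4.2 The Sixteenth-Root Law

**Theorem 2 (Upper bound).** *There is an absolute constant $c_0>0$ such that, whenever $\delta=0$ and $k\le n$,*

$$
\Phi_{\lceil c_0k\rceil}=\tilde O\big(k^{1/16}\sqrt{\sigma_k}+k^{1/4}\sigma_k\big).
$$

*In particular, $\Phi_{\lceil c_0k\rceil}=\tilde O(k^{1/16}\sqrt{\sigma_k})$ if $\sigma_k\le k^{-3/8}$.*

**Theorem 3 (Lower bound).** *For every sufficiently large $k$ there is a network with $\delta=0$, $T=k+2$ and $\sigma_k\le Ck^{-19/8}$ such that, for $C\log^2k\le q\le k$,*

$$
\Phi_q\ \ge\ \frac{c\,(q/k)^2}{\log^4k}\,k^{-9/8}.
$$

*Consequently $\Phi_q\ge c\,(q/k)^2\,k^{1/16}\sqrt{\sigma_k}/\log^4k$.*

Thus $1/16$ is the optimal exponent, and it cannot be lowered by asking for a smaller constant fraction of the $k$ sets.

The exponent comes from a competition between two strategies. Suppose a fraction $\eta$ of the leverage is spread diffusely over the sphere. Building clusters from this part gives squared conductance about $\sigma/\eta$. Building them from the remainder requires cutting through the diffuse part, and gives about $\eta k^{1/4}\sigma$. The two costs balance at $\eta=k^{-1/8}$.

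The proof rests on four lemmas. The first turns flux into a cut bound.

**Lemma 1 (Thresholds).** *Let $f$ be a real function on the nodes.*

*(a) For every measure $\nu$ and scale $r$, some $s\in[r,2r]$ satisfies*

$$
\nu\{s<f\le s+y\}\le y\,\nu\{f>r\}/r\qquad\text{for all }y>0.
$$

*(b) Let $E$ be a set of pairs $(i,j)$ with $f(i)>s\ge f(j)$, of total weight $W$ in snapshot $t$. Suppose that, for every $y>0$, the pairs with $f(i)\le s+y$ have weight at most $W_0+\chi y$. Then*

$$
W\le W_0+\sqrt{2\chi J_E},\qquad J_E:=\sum_{E}A^{(t)}_{ij}(f(i)-f(j))\le J_t(f,s).
$$

The second lemma limits how far a snapshot can concentrate its defect on a few directions. It is the source of the factor $k^{1/4}$.

**Lemma 2 (Defect bounds).** *Let $\psi$ be convex.*

*(a) For every $s$, we have $\int_{\psi(F_t)>s}\kappa_t^\psi\le\int_{\psi(F_t)>s}|\langle\xi,R_t\rangle|$.*

*(b) Suppose $\psi$ is $1$-Lipschitz and depends only on the projection onto a subspace of dimension at most $m'$. If $P$ is an orthogonal projection of rank at most $m$, then*

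$$
\int|PF_t|\,\kappa_t^\psi\le\big(\sqrt m+(mm')^{1/4}\big)\gamma_t.
$$

For a rounding family, define

$$
h_t=K(4g_t+\kappa_t^\psi),\qquad a_t(b,r)=r\int_{f_b>r}h_t,\qquad a_t(r)=\sum_ba_t(b,r).
$$

**Lemma 3 (Flux budget).** *For $s\ge r$ we have $rJ_t(f_b,s)\le a_t(b,r)$. If the family is admissible, then*

$$
\sum_r\Big(\sum_ta_t(r)^2\Big)^{1/2}=\tilde O(k\sigma).
$$

The last lemma shows that random grouping dilutes the effect of any one snapshot.

**Lemma 4 (Grouping).** *Let $\mathcal C$ be a set of cells of an admissible family, and put $B=\sum_{b\in\mathcal C}w_b^\nu$. Let $\mathcal A$ be a set of their nonempty atoms, with total mass $M>0$, each of mass at most $M/q$. For fixed $p\ge4$,*

$$
\Phi_{\lceil q/24\rceil}\le\tilde O\Big(\frac{\sqrt{Bk\sigma}}M\Big)+C_p\,\frac{q^{1-1/p}}M\Big(\sum_t\sum_{\alpha\in\mathcal A}y_t(\alpha)^p\Big)^{1/p}.
$$

### 4.3 Exactly $k$ Sets and Unweighted Networks

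The constant-fraction loss in Theorem 2 cannot be removed.

**Proposition 2 (Exactly $k$ sets).** *For every even $k\ge4$ there are networks with $\delta=0$, $\sigma_k$ arbitrarily small, $\Phi_k>0$, and $\Phi_k\ge ck^{1/12}\sqrt{\sigma_k}$.*

Our examples use rational weights and loops. Neither feature is essential.

**Proposition 3 (Unweighted networks).** *For every network with rational weights there is a network of unweighted simple graphs with the same $T$ and $\delta$, with $\sigma'_k\le\sigma_k$ and $\Phi'_q\ge c\,\Phi_q$ for all $k,q\le n$. If $\delta=0$, these graphs can be taken to be regular.*

## 5 Related Work

For one graph, Lee, Oveis Gharan and Trevisan [3] and Louis, Raghavendra, Tetali and Vempala [4] obtained $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$, where $\lambda_k$ is the $k$-th Laplacian eigenvalue. Li [5] obtained exactly $k$ sets with the same optimal bound, and reports an independent proof by Lau. Theorem 3 and Proposition 2 show that neither conclusion extends to the unfolded Laplacian.

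Several ingredients of our proofs are borrowed. Radial projection and the merging step of Theorem 1 come from [3]. Assigning nodes to their largest Gaussian projection comes from [4], and exponential shifts come from Miller, Peng and Xu [6]. The flux identity underlies the drop lemma of Kwok, Lau and Lee [7], which builds on Lovász and Kannan [8]. Lemma 1(a) is a form of Riesz's rising sun argument.

For several graphs, Froyland and Kwok [9] study time-averaged cuts under vertex permutations. Supra-Laplacian methods [10, 11] let clusters move and penalize their movement. Coifman, Marshall and Steinerberger [12] find a function that is smooth on several graphs, without rounding it to sets. The matrix $(\mathcal L\mathcal L^\top/T)^{1/2}$ is the power mean Laplacian of order two of Mercado, Gautier, Tudisco and Hein [13]. The closest earlier statement to ours is the snapshot-wise bound of [2].

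## 6 Examples

This section proves Propositions 1 and 2.

### 6.1 Degree Drift

Let $\lambda=1-\delta_0$. On the nodes $-N,\dots,N$, give the edge $\{i,i+1\}$ weight $\lambda^{\max(|i|,|i+1|)}$, and assign it to snapshot 1 or 2 according to the parity of $i$. Give each end node a loop of weight $\lambda^N$ in the snapshot that misses it. The two degrees of any node differ by a factor of at most $1/\lambda$, so $\delta\le\frac12\log(1/\lambda)\le\delta_0$.

Each snapshot is a matching, and its normalized Laplacian does not depend on the weights. Hence $\mathcal L\mathcal L^\top$ is twice the combinatorial Laplacian of an unweighted path, and $\sigma_2\le C/N$.

Of two disjoint sets, one, say $S$, avoids node $0$. Let $j=\min_{i\in S}|i|$. An edge of weight $\lambda^j$ leaves $S$ in some snapshot, while $\operatorname{vol}_t(S)\le2\lambda^j/(1-\lambda)$ in both. Thus $\Phi_2\ge\delta_0/2$. ∎

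### 6.2 Exactly $k$ Sets

Write $k=2m+2$, let $\rho=\lceil m^{1/6}\rceil+1$, and let $N$ be even. A *light path* has $N$ edges of weight $1/N$. Its end nodes have degree $1$ and its inner nodes have degree $2/N$. A *heavy path* has these weights and degrees multiplied by $\rho^2$.

Take two families, each consisting of $m$ light paths and one heavy path. Identify the midpoints of the two heavy paths, adding their degrees. The snapshots are as follows, with loops supplying the missing degree.

- One snapshot contains the edges of both heavy paths.
- Each light path has its own snapshot. It contains the edges of that path, and joins its ends to the corresponding ends of its family's heavy path with weight $w=2/(N^2(\rho-1))$.

For each family, let $f$ increase linearly from $-1$ to $1$ on its light paths and from $-\rho$ to $\rho$ on its heavy path, and vanish elsewhere. Then $\Delta_tf$ vanishes except at the ends of that heavy path, and

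$$
\sum_t\int(\Delta_tf)^2=8N^{-4}(m\rho^{-2}+\rho^4),\qquad \int f^2\ge2m.
$$

For the indicator of a light path, the first quantity is at most $4w^2$ and the second is at least $2$.

These $k$ functions are pairwise orthogonal, either by disjointness of supports or by reflection symmetry. The same holds for their images $(\Delta_tf)_t$. By Courant–Fischer, $\sigma_k\le CN^{-2}k^{-1/6}$.

The light paths and the union of the heavy paths form $k-1$ pieces. Given $k$ disjoint sets, add up for each set the fractions of the pieces' volumes that it contains. For some set $S$ the total is below $1$. Then $S$ contains no whole piece, and $\operatorname{vol}(S)$ is at most the volume of the largest piece it meets. It cuts an edge of that piece, whose weight is at least $1/(8N)$ times the volume of the piece. Hence $\Phi_k\ge1/(8N)\ge ck^{1/12}\sqrt{\sigma_k}$. ∎

## 7 Conclusion

The unfolded spectrum certifies clusters that are sparse in every snapshot, up to an additive degree drift and with no dependence on the number of snapshots. For constant degrees and $\Omega(k)$ clusters, the optimal loss is $k^{1/16}$ up to logarithmic factors.

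Two questions remain open. We do not know whether the term $k^{1/4}\sigma_k$ in Theorem 2 is needed when $\sigma_k>k^{-3/8}$. For exactly $k$ sets, we have shown only that the optimal exponent lies between $1/12$ and $7/2$.

---

# Appendix

## A Notation Summary and Standard Results

| Symbol | Meaning |
|---|---|
| $\mu_i$, $\hat U_i$ | Leverage and direction of node $i$ |
| $F$, $R_t$, $\gamma_t$ | Embedding, its Laplacian in snapshot $t$, and the norm of $R_t$ |
| $J_t$, $\kappa_t^\psi$ | Flux and convexity defect |
| $f_b$, $w_b$, $w_b^\nu$ | Cell function, and the squared norms of its positive part under $d$ and $\nu$ |
| $m$, $y_t$, $a_t$ | Mass, cost and flux bound at a cell and scale |

We use the following published facts.

- **Rosenthal's inequality [14].** For independent $X_i\ge0$ and $p\ge1$,
$$\mathbb E\Big(\sum X_i\Big)^p\le C_p\Big[\Big(\sum\mathbb EX_i\Big)^p+\sum\mathbb EX_i^p\Big].$$
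- **Gaussian estimates [15].** For $N\ge2$ independent standard Gaussians $Z_b$, we have $\mathbb E\max Z_b\ge c\sqrt{\log N}$ and $\mathbb E\max Z_b^4\le C\log^2N$. A $\Lambda$-Lipschitz function of independent standard Gaussians falls at least $y$ below its mean with probability at most $e^{-y^2/2\Lambda^2}$.
- **Expanders [16].** There is $c>0$ such that, for each even degree at least $4$ and all sufficiently large sizes, some simple regular graph has conductance at least $c$ on all sets containing at most half of its nodes.

We also use $\sum_{r<z}r\le2z$ and $z^2/3\le\sum_{r<z}r^2\le2z^2$ for $z>0$.

## B Proofs of Lemmas 1–4

**Proof of Lemma 1.** (a) Put $\chi=\nu\{f>r\}/r$. If $\chi=0$, take $s=r$. Otherwise the function $s\mapsto\nu\{f>s\}+\chi s$ is lower semicontinuous and attains its minimum on $[r,\infty)$. Comparing a minimizer $s$ with $r$ gives $s\le2r$. Comparing it with $s+y$ gives the stated inequality.

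(b) We have

$$
J_E\ge\sum_EA^{(t)}_{ij}(f(i)-s)\ge\int_0^\infty(W-W_0-\chi y)_+\,dy=\frac{(W-W_0)_+^2}{2\chi}.\qquad∎
$$

**Proof of Lemma 2.** (a) Integrate the definition of $\kappa_t^\psi$ over $\{\psi(F_t)>s\}$ and use $J_t(\psi(F_t),s)\ge0$.

(b) Write

$$
\mathcal E(f,g)=\int f\Delta_tg=\tfrac12\sum_{i,j}A^{(t)}_{ij}(f(i)-f(j))(g(i)-g(j)),
$$

and put $v=|PF_t|$. Then $\int v^2\le m$ and

$$
\int v\,\kappa_t^\psi=\int v\,\langle\xi,R_t\rangle-\mathcal E(v,\psi(F_t)).
$$

The first term is at most $\sqrt m\,\gamma_t$. Since $v$ is a $1$-Lipschitz function of $PF_t$,

$$
\mathcal E(v,v)\le\int\langle PF_t,R_t\rangle\le\sqrt m\,\gamma_t.
$$

Likewise $\mathcal E(\psi(F_t),\psi(F_t))\le\sqrt{m'}\,\gamma_t$. Cauchy–Schwarz for $\mathcal E$ completes the proof. ∎

**Proof of Lemma 3.** Choose $\xi_i$ as the sum of subgradients of two largest members, so that $|\langle\xi,R_t\rangle|\le2g_t$. Then

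$$
\Delta_tf_b=K\big(2\ell_b(R_t)-\langle\xi,R_t\rangle+\kappa_t^\psi\big)\le h_t.
$$

Since $h_t\ge0$, the first claim follows.

The list contains a nonnegative function, so the runner-up on a cell is nonnegative. Hence $f_b\le z:=K\psi(F)$ there. Disjointness of the cells and Lemma 2(a) give

$$
a_t(r)\le r\int_{z>r}h_t\le6Kr\int_{z>r}g_t.
$$

Put $g=(\sum_tg_t^2)^{1/2}$. By Minkowski's inequality, the sum to be estimated is at most

$$
6K\sum_rr\int_{z>r}g\le12K\int|z|\,g=\tilde O(k\sigma).\qquad∎
$$

Before proving Lemma 4, we record some consequences of the construction. Put

$$
v(b,r)=r^2\nu\{f_b>r\},\qquad x_t(b,r)=r^2\operatorname{cut}_t\{f_b>s(b,r)\}.
$$

The atoms partition their cell, and $r<f_b\le4r$ on $S(b,r)$. Therefore

$$
\frac{w_b}{16}\le\sum_rm(b,r)\le w_b,\qquad v(b,r)\le w_b^\nu,\qquad\sum_rv(b,r)\le2w_b^\nu. \tag{2}
$$

The weight of the edges at a set of nodes is at most its volume. So Lemma 1, with $W_0=0$, and Lemma 3 give

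$$
y_t(b,r)\le x_t(b,r)+x_t(b,2r),\qquad x_t(b,r)\le\sqrt{2\,v(b,r)\,a_t(b,r)}. \tag{3}
$$

**Proof of Lemma 4.** Let $\mathcal A_r$ be the atoms of $\mathcal A$ at scale $r$, with total mass $M_r$. Put

$$
Y_r=\Big(\sum_t\Big(\sum_{\alpha\in\mathcal A_r}y_t(\alpha)\Big)^4\Big)^{1/4},\qquad Z_r=\sum_t\sum_{\alpha\in\mathcal A_r}y_t(\alpha)^p.
$$

By (3) and Cauchy–Schwarz,

$$
\sum_{b\in\mathcal C}x_t(b,r)\le\Big(2a_t(r)\sum_{b\in\mathcal C}v(b,r)\Big)^{1/2}.
$$

Take $\ell_4$ norms in $t$ and sum over $r$. Using Cauchy–Schwarz again, (2) and Lemma 3, we obtain $\sum_rY_r=\tilde O(\sqrt{Bk\sigma})$.

Throw the atoms of $\mathcal A_r$ independently and uniformly into $n_r=\lceil qM_r/M\rceil$ bins. The *load* of a bin is $\max_t\sum_{\alpha\in\text{bin}}y_t(\alpha)$. If $n_r=1$, the load is at most $Y_r$. If $n_r\ge2$, bound the maximum by the $\ell_p$ norm and apply Rosenthal's inequality. The expected load of each bin is then at most

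$$
C_p\big(Y_r/n_r+(Z_r/n_r)^{1/p}\big).
$$

Since $\sum_{r:\,n_r\ge2}n_r\le2q$, Hölder's inequality shows that the total load $\Xi$ satisfies

$$
\mathbb E\,\Xi\le C_p\Big(\sum_rY_r+q^{1-1/p}\Big(\sum_rZ_r\Big)^{1/p}\Big).
$$

The masses of the bins satisfy

$$
\mathbb E\sum_{\text{bins}}m(\text{bin})^2\le\sum_\alpha m(\alpha)^2+\sum_{r:\,M_r>0}\frac{M_r^2}{n_r}\le\frac{2M^2}q.
$$

By Markov's inequality, some outcome meets both bounds within a factor of $3$.

In every snapshot, the union of the atoms in a nonempty bin has conductance at most its load divided by its mass. The bins for which this ratio is at most $2\Xi/M$ carry mass at least $M/2$. By Cauchy–Schwarz, there are at least $(M/2)^2/(6M^2/q)=q/24$ of them. ∎

## C Proof of Theorem 1

We may assume $\delta\le1$, since $\Phi_k\le1$.

**Step 1: separated directions.** Randomly translate a cubic lattice of side $1/(2k)$ in $\mathbb R^k$. Two directions in one cube have squared inner product at least $1-1/(4k)$. By (1), each cube therefore has leverage at most $1+1/(3k)$.

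Delete the directions within $\rho=1/(24k^3)$ of a lattice hyperplane. Each is deleted with probability at most $4k^2\rho$, so some translate loses leverage at most $1/6$. The surviving directions form one piece in each cube. While two pieces have leverage below $1/2$, merge them.

At least $k$ pieces end with leverage at least $1/2$. Otherwise the total would be less than

$$
(k-1)\big(1+\tfrac1{3k}\big)+\tfrac12<k-\tfrac16.
$$

Call these pieces $X_1,\dots,X_k$. They are at mutual distance at least $2\rho$.

**Step 2: localized functions.** With $\Lambda=2/\rho^2$, define

$$
p_a(x)=\Lambda\max_{u\in X_a}\langle u,x\rangle-(\Lambda-1)|x|=|x|\Big(1-\frac{\operatorname{dist}(x/|x|,X_a)^2}{\rho^2}\Big).
$$

The sets $\{p_a>0\}$ are disjoint, and $p_a(x)\le|x|$. Fix $a$ and put

$$
F(i)=U_i/\sqrt{d_i},\qquad f=p_a(F),\qquad f_t=p_a(F_t)=f\sqrt{d/d^{(t)}}.
$$

Then $\sum_id_if(i)_+^2\ge1/2$. Since $p_a$ is a difference of convex functions, the definition of the defect gives $\Delta_tf_t\le\Lambda(2|R_t|+\kappa_t^0)$. By Lemma 2(a), for $s>0$,

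$$
J_t(f_t,s)\le3\Lambda\int_{|F_t|>s}|R_t|. \tag{4}
$$

**Step 3: one threshold for all snapshots.** Let $V(r)=\sum_{f(i)>r}d_i$ and $\chi=V(r)/r$. Apply Lemma 1(a) to $f$ with $\nu=d$, and let $S_r=\{f>s\}$ for the resulting $s\in[r,2r]$.

Put $\lambda=e^{\delta/2}$. Outside $S_r$ we have $f_t\le\lambda s$. A node of $S_r$ with $f_t\le\lambda s+y$ has $s<f\le\lambda^2s+\lambda y$. For $y\ge0$, such nodes therefore have volume at most $C\chi(\delta r+y)$ in snapshot $t$.

In particular, the cut edges starting at nodes with $f_t\le\lambda s$ have weight at most $C\chi\delta r$. Applying Lemma 1(b) to $f_t$ and the remaining cut edges gives

$$
\operatorname{cut}_t(S_r)\le C\big(\chi\delta r+\sqrt{\chi J_t(f_t,\lambda s)}\big).
$$

Let $e_i=\max_t|(L^{(t)}U)_i|$ and $I(r)=\sum_{|F(i)|>r}\sqrt{d_i}\,e_i$. By (4), $J_t(f_t,\lambda s)\le C\Lambda I(r)$ for every $t$. By (1), $\sum_ie_i^2\le k\sigma^2$, and so

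$$
\sum_rrI(r)\le2\sum_i|U_i|e_i\le2k\sigma.
$$

Put $B=\sum_rr^2V(r)\ge1/6$. Summing over scales gives

$$
\sum_rr^2\max_t\operatorname{cut}_t(S_r)\le C\big(\delta B+\sqrt{\Lambda Bk\sigma}\big),
$$

$$
\sum_rr^2\min_t\operatorname{vol}_t(S_r)\ge e^{-1}\sum_rr^2V(2r)=\frac B{4e}.
$$

Hence some nonempty $S_r\subseteq\{f>0\}$ has $\max_t\phi_t(S_r)\le C(\delta+\sqrt{\Lambda k\sigma})$. The sets obtained for different $a$ are disjoint, and $\Lambda\le Ck^6$. ∎

## D Proof of Theorem 2

We may assume that $k$ is large. For bounded $k$, take $c_0$ small and use $\Phi_1=0$.

Fix $\theta=1/100$. Call a node with $U_i\ne0$ *diffuse* if the nodes with direction within distance $\theta$ of $\hat U_i$ have total leverage at most $k^{-1/2}$. Call it *concentrated* otherwise.

### D.1 The Diffuse Nodes Have Leverage at Least $k^{7/8}$

**Step 1: a Gaussian family.** Take $N=k^{C_1}$ independent standard Gaussian linear forms, where $C_1$ is a large absolute integer. Set $\omega=0$, $K=1$ and $\nu=d$. By the Gaussian moment bound and Markov's inequality, the family is admissible with probability at least $0.9$.

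We first bound the probability that two distant directions share a cell. Let $\Gamma(x)=\max_b\ell_b(x)$. If unit vectors $x,x'$ have the same maximizing form, then

$$
\Gamma(x)+\Gamma(x')-\Gamma(x+x')=0.
$$

The left side is a $4$-Lipschitz function of the Gaussians. If $|x-x'|>\theta$, its mean is $(2-|x+x'|)\,\mathbb E\Gamma(x)\ge c\theta^2\sqrt{\log N}$. For large $C_1$, the probability of a shared cell is therefore at most $k^{-4}$.

On its cell, $f_b(j)\le|F(j)|\,\Gamma(\hat U_j)$. Fix a diffuse node $i$, and let $w$ be the value $w_b$ of its cell, or $0$ if it has none. Split the nodes by whether their direction is within $\theta$ of $\hat U_i$, and use Cauchy–Schwarz for the distant ones. This gives

$$
\mathbb E\,w\le C\log k\,\big(k^{-1/2}+k\cdot k^{-2}\big).
$$

Call a cell *light* if $w_b\le C_2k^{-1/2}\log k$, where $C_2$ is a large constant.

Next we bound the lead of the winning form at $\hat U_i$. Given that the second largest Gaussian value equals $z$, the largest is a Gaussian conditioned to exceed $z$. Its density is at most $1+z_+$. So the lead is below $y$ with probability at most $Cy\sqrt{\log k}$. The second largest value is negative with probability $(N+1)2^{-N}$.

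Consequently, with probability at least $0.9$, node $i$ lies in a light cell and $f_b(i)\ge c|F(i)|/\sqrt{\log k}$. By Markov's inequality, some admissible outcome has this property for half of the diffuse leverage. Let $\mathcal C$ be its light cells. By (2), their atoms have total mass

$$
M_0\ge ck^{7/8}/\log k,\qquad\text{and}\qquad B\le16M_0.
$$

**Step 2: pruning and grouping.** Lemma 3 gives $\sum_{t,b,r}a_t(b,r)^2=\tilde O(k^2\sigma^2)$. On light cells, $v(b,r)=\tilde O(k^{-1/2})$. By (3), their atoms satisfy

$$
\sum_{t,\alpha}y_t(\alpha)^4=\tilde O(k\sigma^2).
$$

Each of these atoms has mass $\tilde O(k^{-1/2})$. Those with $\max_ty_t(\alpha)>y_0$ therefore have total mass $\tilde O(k^{1/2}\sigma^2/y_0^4)$. For a suitable $y_0=\tilde O(k^{-3/32}\sqrt\sigma)$, this is at most $M_0/2$. Discard them.

The remaining atoms have mass $M\ge M_0/2$ and satisfy

$$
\sum_{t,\alpha}y_t(\alpha)^{12}\le y_0^8\sum_{t,\alpha}y_t(\alpha)^4=\tilde O(k^{1/4}\sigma^6).
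$$

Each has mass at most $M/k$, since $k$ is large. Lemma 4 with $q=k$ and $p=12$ gives

$$
\Phi_{\lceil k/24\rceil}=\tilde O\Big(\sqrt{k^{1/8}\sigma}+k^{\frac{11}{12}-\frac78+\frac1{48}}\sqrt\sigma\Big)=\tilde O\big(k^{1/16}\sqrt\sigma\big).
$$

### D.2 The Diffuse Nodes Have Leverage Less Than $k^{7/8}$

**Step 1: a family adapted to the embedding.** Choose a maximal set of concentrated directions $u_b$ at mutual distance greater than $2\theta$, and call them *centres*. Every concentrated direction lies within $2\theta$ of a centre.

The $\theta$-balls about the centres are disjoint, and each has leverage above $k^{-1/2}$. By (1), a ball of radius $1$ about a unit vector has leverage at most $4$. Hence there are at most $k^{3/2}$ centres, and at most $4\sqrt k$ lie within distance $1/2$ of any given centre.

Let $\zeta_b$ be independent exponential variables of mean $\beta=1/(300\log k)$, and put $\varepsilon=\beta/10$. The family consists of

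$$
\ell_b(x)=e^{\zeta_b}\langle u_b,x\rangle,\qquad(1-\varepsilon)\ell_b(x),\qquad0.99\,|x|,
$$

with $K=1/\varepsilon$. The forms $(1-\varepsilon)\ell_b$ have empty cells. Let $\nu_i=k^{1/8}d_i$ at diffuse nodes and $\nu_i=d_i$ elsewhere.

With probability at least $1-k^{-3/2}$, all $\zeta_b\le0.01$. In that case $g_t\le2|R_t|$, the function $\psi$ is $3$-Lipschitz, and the family is admissible. The runner-up on cell $b$ is at least $(1-\varepsilon)\ell_b$, so

$$
f_b\le\ell_b(F)\ \text{ on its cell},\qquad w_b\le2,\qquad\sum_bw_b^\nu\le4k. \tag{5}
$$

For all real $z$ we have $\mathbb P(\zeta_b>z+2\varepsilon)\ge e^{-0.2}\,\mathbb P(\zeta_b>z)$. Fix a concentrated node $i$, condition on the other shifts, and sum this inequality over the possible winners $b$. With probability at least $e^{-0.2}>0.8$, the largest $\ell_b(\hat U_i)$ exceeds all the others by a factor $e^{2\varepsilon}$.

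On this event the runner-up is $(1-\varepsilon)\ell_b$, because $(1-\varepsilon)(1-2\theta^2)>0.99$. Then $f_b(i)=\ell_b(F(i))\ge|F(i)|/2$. The concentrated nodes have leverage at least $k/2$. By Markov's inequality, we can fix an outcome with all $\zeta_b\le0.01$ and

$$
\sum_bw_b\ge k/16. \tag{6}
$$

**Step 2: three types of cut edge.** Fix $t,b,r$, and split the pairs $(i,j)$ with $f_b(i)>s(b,r)\ge f_b(j)$ into three classes.

- $E_1$ contains the pairs with $i$ diffuse.
- $E_2$ contains the pairs with $i$ concentrated, $U_j\ne0$ and $|\hat U_i-\hat U_j|\le\theta$.
- $E_3$ contains the rest.

Define

$$
\bar a_t(b,r)=r\int_{f_b>r}(h_t+\kappa_t^0),\qquad a'_t(b,r)=r\sum_{E_2}A^{(t)}_{ij}(f_b(i)-f_b(j)).
$$

We claim that, at $(b,r)$,

$$
x_t\le\sqrt{2k^{-1/8}v\,\bar a_t}+\sqrt{2v\,a'_t}+C\bar a_t. \tag{7}
$$

The first two terms come from Lemma 1(b) applied to $E_1$ and $E_2$. For $E_1$ we use $d_i=k^{-1/8}\nu_i$.

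Now consider $E_3$. If $|F(j)|\le r/4$, then $f_b(j)\le r/2$ by (5), so $f_b$ drops by at least $r/2$ along the edge. By Lemma 3, these pairs contribute at most $2a_t(b,r)$ to $x_t$. Otherwise $|\hat U_i-\hat U_j|>\theta$ and $|F(j)|>r/4$. Since

$$
d_i\kappa_t^0(i)=\tfrac12\sum_{j:\,U_j\ne0}A^{(t)}_{ij}\,|F(j)|\,|\hat U_i-\hat U_j|^2,
$$

these pairs contribute at most $8\theta^{-2}\bar a_t(b,r)$. This proves (7).

**Step 3: flux through any $m$ cells.** Write $\bar a_t(b)=\sum_r\bar a_t(b,r)$ and $a'_t(b)=\sum_ra'_t(b,r)$. Let $\mathcal M$ be any set of $m$ cells, and let $P$ project onto the span of their centres.

On these cells $f_b\le2|PF|$. By disjointness and Lemma 2(b) with $m'=k$,

$$
\sum_{b\in\mathcal M}\bar a_t(b)\le4\int|PF|\,(h_t+\kappa_t^0)=\tilde O\big(\sqrt m\,k^{1/4}\gamma_t\big). \tag{8}
$$

For $a'_t$ we can work in a lower dimension. Keep only the centres within distance $1/2$ of a centre of $\mathcal M$. There are at most $4m\sqrt k$ of them. Let $\psi'$ be the sum of the two largest among their forms $\ell_b$ and $(1-\varepsilon)\ell_b$. For $b\in\mathcal M$, put $f'_b=K(2\ell_b-\psi')(F)$.

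As before, the sets $\{f_b'>0\}$ are disjoint and $f'_b\le2|PF|$ on them. Also $\Delta_tf'_b\le h'_t:=K(4g_t+\kappa_t^{\psi'})$.

We check that $f'_b=f_b$ at both ends of every pair $(i,j)\in E_2$. Let $x$ be $\hat U_i$ or $\hat U_j$. It lies within $3\theta$ of some centre, and both forms of that centre exceed $0.99$ at $x$. So the two largest members of the full family at $x$ are linear and exceed $0.99$.

Each of them comes from a centre $u$ with $\langle u,x\rangle>0.99e^{-0.01}>0.98$, that is, with $|u-x|<0.2$. For the same reason, $|u_b-\hat U_i|<0.2$. Hence $|u-u_b|<0.41$, so $u$ was kept and $\psi'(x)=\psi(x)$.

It follows that $a'_t(b,r)\le rJ_t(f'_b,s(b,r))\le r\int_{f'_b>r}h'_t$. Lemma 2(b) with $m'=4m\sqrt k$ now gives

$$
\sum_{b\in\mathcal M}a'_t(b)\le4\int|PF|\,h'_t=\tilde O\big(\sqrt m\,k^{1/8}\gamma_t\big). \tag{9}
$$

By (8), the $m$-th largest value of $\bar a_t(b)$ is $\tilde O(k^{1/4}\gamma_t/\sqrt m)$. Inequality (9) gives the corresponding bound for $a'_t(b)$. Sum the squares over $m\le k^{3/2}$ and over $t$, using (1):

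$$
\sum_{t,b}\bar a_t(b)^2=\tilde O(k^{3/2}\sigma^2),\qquad\sum_{t,b}a'_t(b)^2=\tilde O(k^{5/4}\sigma^2). \tag{10}
$$

**Step 4: pruning and grouping.** By (5), at most $k/128$ cells have $w_b^\nu>512$. By (10), for a suitable $\lambda=\tilde O(k^{1/4}\sigma)$, at most $k/128$ cells have $\max_t\bar a_t(b)>\lambda$. Discard both kinds.

By (2), (5) and (6), the atoms of the remaining cells have total mass $M\ge k/512$, and each has mass at most $2$. Moreover $B\le4k$. From (3), (7) and (10),

$$
\begin{aligned}
\sum_{t,\alpha}y_t(\alpha)^4&\le C\Big[(k^{-1/4}+\lambda^2)\sum_{t,b}\bar a_t(b)^2+\sum_{t,b}a'_t(b)^2\Big]\\
&=\tilde O\big(k\,(k^{1/4}\sigma^2+k\sigma^4)\big).
\end{aligned}
$$

Lemma 4 with $q=k/1024$ and $p=4$ gives $\Omega(k)$ disjoint sets of conductance $\tilde O(k^{1/16}\sqrt\sigma+k^{1/4}\sigma)$ in every snapshot. ∎

## E Proof of Theorem 3

The network has clusters on many levels, and any two clusters on a level share a hub. Each cluster has a snapshot in which it is expensive to separate it from its hubs. Disjoint sets must then compete for the hubs.

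**Step 1: nodes.** Let $h$ be the largest integer with $2^{8h}\le k$, and put

$$
Q=2^h,\qquad\rho=\frac{Q^2}{Q^2+1},\qquad\tau=\frac1{k^2Q},\qquad H=h\lceil6\log_2k\rceil,
$$

$$
M_l=2^{-\lfloor l/h\rfloor},\qquad V_l=16^{-l}M_l,\qquad c_l=\tau V_l.
$$

Thus $k^{1/8}/2<Q\le k^{1/8}$ and $H\le C\log^2k$. Every node receives a degree, which is the same in all snapshots, and a position $X\in\mathbb R^k$.

For $0\le l<H+h$ and $a\in[k]$, there is a *terminal* $z_{l,a}$ of degree $V_l$ at position $4^le_a$. It is *ordinary* if $l<H$, and *top* otherwise.

For $l<H$ and each pair $\{a,b\}$, there is a *hub* at position $4^l\rho(e_a+e_b)$. The segment from $z_{l,a}$ to the hub is divided by new nodes into $kQ$ equal steps, and is called an *arm*. The same is done from $z_{l,b}$, and the two arms form a *string*.

Every $Q$-th node after the terminal, including the hub, is *major* and has degree $4c_l$. The other new nodes have degree $2c_l/Q$. The interior of a string therefore has volume at most $12kc_l$.

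**Step 2: snapshots.**

- **Snapshot $a\in[k]$.** For every $l<H$ and $b\ne a$, join $z_{l,a}$ and the major nodes of its arm towards the hub of $\{a,b\}$ in a path, with weights $c_l$. Join that hub to $z_{l+h,b}$ with weight $c_l/(kQ^2)$.
- **Snapshot $k+1$.** Join consecutive nodes of every level-$l$ string with weight $c_l/Q$. Join the hub of $\{a,b\}$ to each of $z_{l+1,a}$ and $z_{l+1,b}$ with weight $\frac{2\rho-1}{4-2\rho}\cdot\frac{c_l}{kQ^2}$.
- **Snapshot $k+2$.** Join every top terminal $z_{l,a}$ to $z_{0,a}$ with weight $V_l$.

We have $V_{l+h}=V_l/(2Q^4)$ and $V_{l+1}\ge V_l/32$. So for large $k$, no node exceeds its prescribed degree. Loops supply the remainder.

**Step 3: the singular value.** The map $X$ is harmonic at all nonterminal nodes in every snapshot. Along the arms this follows from equal spacing. At a hub, in snapshot $a$ and in snapshot $k+1$ respectively, it follows from the identities

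$$
\big(e_a-\rho(e_a+e_b)\big)+Q^{-2}\big(Q^2e_b-\rho(e_a+e_b)\big)=0,
$$

$$
(1-2\rho)(e_a+e_b)+\tfrac{2\rho-1}{4-2\rho}\,(4-2\rho)(e_a+e_b)=0.
$$

Let $f=\langle u,X\rangle$, where $|u|=1$ and $\sum_au_a=0$. We estimate $\sum_t\int(\Delta_tf)^2$ through the *force* $d_i\Delta_tf(i)$ at each terminal. A node contributes its squared force divided by its degree.

In snapshot $a$, the force at an ordinary terminal $z_{l,a}$ is

$$
\frac{4^lc_l}k\sum_{b\ne a}\big(u_a-\rho(u_a+u_b)\big)=\frac{4^lc_l}k\big((k-1)(1-\rho)+\rho\big)u_a.
$$

Its absolute value is at most $2\cdot4^lc_l|u_a|/Q^2$. Summed over $a$, these forces contribute at most $4\tau^2M_l/Q^4$.

In the same snapshot, the force at $z_{l+h,b}$ is at most $4^lc_l(|u_a|+|u_b|)/k$ in absolute value. Summed over $a\ne b$, these forces contribute at most

$$
8\tau^2M_lQ^4/k\le8\tau^2M_l/Q^4.
$$

In snapshot $k+1$, the level-$l$ strings exert forces of absolute value at most $C4^lc_l|u_a|/Q^2$ on $z_{l,a}$ and $z_{l+1,a}$. Here we again use $\sum_{b\ne a}u_b=-u_a$. Each terminal receives forces from at most two levels, so this snapshot contributes at most $C\tau^2Q^{-4}\sum_lM_l$.

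Snapshot $k+2$ contributes at most

$$
2\sum_{l=H}^{H+h-1}M_l\le2hk^{-6}\le2h\tau^2/Q^4.
$$

Now $\sum_lM_l\le2h$, while $\int f^2\ge\sum_{l<h}M_l=h$. Therefore

$$
\sum_t\int(\Delta_tf)^2\le C\tau^2Q^{-4}\int f^2.
$$

By permutation symmetry, these functions are orthogonal to the constants, which are harmonic. Together they span a space of dimension $k$. By Courant–Fischer,

$$
\sigma_k\le C\tau/Q^2\le Ck^{-19/8}.
$$

**Step 4: sparse sets are carried by their terminals.** Let $S$ have conductance at most $\epsilon\le1/(100kQ)$ in every snapshot. Let $v(S)$ be the total degree of its ordinary terminals. We bound the rest of its volume in three parts.

- A string that meets $S$ but is not contained in it, ends included, has an edge of weight $c_l/Q$ cut in snapshot $k+1$. The interiors of such strings have total volume at most $12kQ\epsilon\operatorname{vol}(S)\le0.12\operatorname{vol}(S)$.
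- The interiors of strings contained in $S$ have total volume at most $12v(S)/Q$, by charging each to one of its ends.
- The top terminals $z_{l,a}\in S$ with $z_{0,a}\notin S$ have total volume at most $\epsilon\operatorname{vol}(S)$, by snapshot $k+2$. The other top terminals in $S$ have total volume at most $v(S)$.

Hence $\operatorname{vol}(S)\le Cv(S)$. In particular, $S$ contains an ordinary terminal.

**Step 5: competition for hubs.** Let $4H\le q\le k$, and take $q$ disjoint sets of conductance at most $\epsilon$ in every snapshot. If $\epsilon>1/(100kQ)$, the claimed bound already holds. Otherwise Step 4 applies to each set.

There are $Hk$ ordinary terminals, so at least $q/2$ of the sets contain at most $2Hk/q$ of them. Among these sets, $q'\ge q/(2H)\ge2$ have the same lowest terminal level $l$. By Step 4, each of them has volume at most $C(Hk/q)V_l$.

Choose one level-$l$ terminal from each of the $q'$ sets. The hub of any two chosen terminals belongs to at most one of their two sets. So some set $S$, with chosen terminal $z_{l,a}$, misses at least $(q'-1)/2\ge q'/4$ of the hubs of that terminal.

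In snapshot $a$, the paths from $z_{l,a}$ to these hubs are edge-disjoint, and each leaves $S$. Hence

$$
\epsilon\ge\frac{c_l\,q'/4}{C(Hk/q)V_l}\ge\frac c{kQ}\Big(\frac q{Hk}\Big)^2\ge\frac{c\,(q/k)^2}{\log^4k}\,k^{-9/8}.\qquad∎
$$

## F Proof of Proposition 3

Scale the weights to be integers. If $\delta=0$, do so with equal degrees in all snapshots. Let $a=4\prod_id_i^{(1)}$, and replace node $i$ by a block of $Nd_i^{(1)}$ nodes, where $N$ is large.

In snapshot $t$, join distinct blocks $i$ and $j$ by a biregular simple graph in which each node of block $i$ has $aA^{(t)}_{ij}/d_i^{(1)}$ neighbours. Such a graph exists because both sides count $NaA^{(t)}_{ij}$ edges. Inside block $i$, place an expander of even degree $a(A^{(t)}_{ii}+d_i^{(t)})/d_i^{(1)}\ge4$.

Nodes of block $i$ now have degree $2ad_i^{(t)}/d_i^{(1)}$. So $\delta$ is unchanged, and the graphs are regular if $\delta=0$. The block-constant vectors form an invariant subspace for every snapshot. In the orthonormal basis of normalized block indicators, the new Laplacian acts on it as $L^{(t)}/2$. Hence $\sigma'_k\le\sigma_k/2$.

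Let $S$ have conductance at most $\epsilon$ in every new snapshot. Let $S^*$ be the union of the blocks with more than half of their nodes in $S$. At least half of every node's degree lies in the expander on its block, so

$$
\operatorname{vol}_t(S\triangle S^*)\le C\epsilon\operatorname{vol}_t(S)\qquad\text{for all }t.
$$

If $\epsilon$ is below a small absolute constant, then $S^*$ is nonempty and has conductance at most $C\epsilon$ in every snapshot. This conductance is half that of the corresponding set in the original network. Disjoint sets $S$ give disjoint sets $S^*$, so $\Phi_q\le C\Phi'_q$ in this case. For larger $\epsilon$, the same inequality follows from $\Phi_q\le1$. ∎
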